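# Densely Routed Neural Additive Experts: Polylogarithmically Many Experts Suffice for Semialgebraic Pairs but Not for Triples

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Additive Experts (NAEs) are known to approximate a pairwise interaction with a number of experts proportional to its number of separable terms. That number can be polynomial in $1/\epsilon$ even for a simple kink. We show that this guarantee improves exponentially for semialgebraic pairwise interactions, and that the improvement fails for three-way interactions. We assume dense routing and a fixed number of features, and we allow arbitrary continuous encoders. Every GA²M with continuous semialgebraic pairwise terms then needs only $\mathrm{polylog}(1/\epsilon)$ experts. For a hinge $\max(p,0)$, with $p$ analytic, we prove a dichotomy near any zero of $p$ at which no partial derivative vanishes. If the kink is a regular level set of an analytic additive model, polylogarithmically many experts suffice. Otherwise $(\log 1/\epsilon)^{c\log\log 1/\epsilon}$ are necessary, even for mean absolute error. An explicit four-feature hinge needs $\exp((\log 1/\epsilon)^c)$ experts. The lower bounds hold for all encoder sizes and weight magnitudes.

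## 1 INTRODUCTION

Generalized additive models (GAMs) are easy to inspect, but they cannot express interactions between features. Xiong, Sinha and Zhang (2026) proposed Neural Additive Experts as a remedy. Each feature receives $K$ univariate experts, mixed by a softmax gate that sees every feature. Their Theorem 2 states that NAEs approximate any additive model with pairwise interactions (GA²M) using $1+2\sum_{j\ne i}M_{ij}$ experts for feature $i$. Here $M_{ij}$ is the number of products $u(x_i)v(x_j)$ needed to approximate the $(i,j)$ term. They also report that NAEs capture three-way interactions.

This guarantee is weak for targets with kinks. Already $\max(x_2-x_1,0)$ needs polynomially many products, although a gate can simply switch experts along the diagonal. It is therefore natural to ask along which surfaces a gate can switch cheaply.

The gate logits are themselves GAMs, which suggests the answer: level sets of GAMs. The difficulty is that encoders are unrestricted. They may read individual digits of their inputs, and the logits may have widely different scales. A few experts might then trace a curved surface one scale at a time. We prove that polylogarithmically many cannot.

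Our contributions, all for dense routing and a fixed target, are the following.

- **Pairs are cheap.** A continuous semialgebraic pairwise interaction needs $O(\log^2(1/\epsilon))$ experts. A GA²M built from such terms on $n$ features needs $O(\log^n(1/\epsilon))$ (Theorem 1).
- **A dichotomy for hinges.** Near a zero of an analytic $p$ with nonzero partial derivatives, $\max(p,0)$ admits polylogarithmically many experts if and only if its kink is additive (Theorem 2). In particular, $\max(x_3-x_1^2-x_1x_2,0)$ does not admit them, so Theorem 1 cannot be extended to order three.
- **A stronger bound on four features.** The hinge $\max(x_3+x_4-x_1x_2,0)$ needs $\exp((\log 1/\epsilon)^c)$ experts (Theorem 3).
- **A freezing lemma.** Our main tool finds a product set that carries a substantial part of the kink and on which one additive logit is always the largest (Lemma 3).

## 2 NEURAL ADDITIVE EXPERTS AS RATIOS

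### 2.1 Model and Expert Counts

Each feature $x_i$ ranges over a compact interval. A GAM is a sum of continuous univariate functions. With dense routing, which is also the setting of the theory in Xiong et al. (2026), an NAE computes

$$
\hat y(x)=\omega_0+\sum_{i=1}^n o_i(x),\qquad
o_i(x)=\frac{\sum_{k=1}^K e^{\ell_{ik}(x)}g_{ik}(x_i)}{\sum_{k=1}^K e^{\ell_{ik}(x)}}.
$$

We call $o_i$ a *head*. We allow continuous encoders of any latent dimension, so the experts $g_{ik}$ are arbitrary continuous functions and the logits $\ell_{ik}$ are arbitrary GAMs. A head with fewer than $K$ experts can be padded by splitting an expert.

Let $K_\infty(f,\epsilon)$ be the least $K$ that achieves uniform error at most $\epsilon$. Let $K_1(f,\epsilon)\le K_\infty(f,\epsilon)$ be the least $K$ that achieves mean absolute error at most $\epsilon$ under the uniform distribution.

### 2.2 A Common Denominator

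A *ratio of size $R$* is a function $P/Q$, where $P$ is a sum of $R$ products of continuous univariate functions and $Q=\sum_{k=1}^R e^{\ell_k}$ for GAMs $\ell_k$. Putting the heads over a common denominator shows that every NAE is a ratio of size $nK^n$. We prove the lower bounds for all ratios.

## 3 THEORETICAL ANALYSIS OF EXPERT COUNTS

Throughout, $\epsilon$ is sufficiently small. The positive constants $C,c$ may depend on the target and its domain, and may change from line to line. Complete proofs are in Appendix A.

### 3.1 Exponentially fewer experts for pairwise interactions

A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. Examples include functions built from polynomials, roots, maxima and minima.

**Theorem 1 (Semialgebraic GA²Ms).** *Let $f=\sum_i f_i(x_i)+\sum_{i<j}f_{ij}(x_i,x_j)$, with all terms continuous and each $f_{ij}$ semialgebraic. Assign each nonzero $f_{ij}$ to one of its two features, with at most $\Delta$ terms per feature. Then*
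$$K_\infty(f,\epsilon)=O\big(\log^{2\Delta}(1/\epsilon)\big).$$
*One can always take $\Delta\le n/2$.*

*Proof sketch.* Each slice $f_{ij}(x_i,\cdot)$ is close to a piecewise polynomial with logarithmically many pieces and logarithmic degree. Its knots $t(x_i)$ move with $x_i$. The gate can follow them because $x_j-t(x_i)$ is additive. ∎

### 3.2 From curvature to a frozen gate

We group the coordinates into $d\in\{2,3\}$ blocks, so that $X=X_1\times\dots\times X_d$. A *box* is a product of Borel sets $B_i\subseteq X_i$. A *score* is a sum $\sum_i\alpha_i(x_i)$ of bounded Borel functions of the blocks. A *threshold set* is a set $\{\sigma>0\}$ with $\sigma$ a score.

We use two kinds of measure $\mu$, each carried by a kink.

- **(M3)** Here $X=[0,1]^3$ has three blocks, and $\mu$ is the law of $(x,y,\phi(x,y))$ for uniform $(x,y)$. The function $\phi:[0,1]^2\to[0,1]$ is analytic near the square. None of $\phi_x,\phi_y,\phi_{xy}$ has a zero there, and neither does the *web curvature* $\kappa(\phi)=\partial_x\partial_y\log|\phi_x/\phi_y|$.
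- **(M4)** Here $X_1=[0,1]^2$ and $X_2=[0,1]\times[-1,1]$, and $\mu$ is the law of $((s,v),(t,st-v))$ for uniform $(s,t,v)\in[0,1]^3$.

Let $\mu_\delta$ be obtained by spreading the $\mu$-mass of each dyadic cube of side $\delta$ uniformly over that cube.

**Lemma 1 (One threshold cannot locate the kink).** *In cases (M3) and (M4), $|\mu(H)-\mu_\delta(H)|\le C\delta^c$ for every threshold set $H$ and every dyadic $\delta\le1$.*

To handle many competing logits, we apply this lemma at many scales.

**Zooms.** An *$\eta$-zoom* of a probability measure $\mu$ on $X$ consists of:

1. a finite Borel partition of each $X_i$, with a probability measure $\nu_I$ on each part $I$;
2. a finite mixture $\mu=\mathbb E\mu'$, in which each *child* $\mu'$ is carried by one *cell* $I_1\times\dots\times I_d$;
3. a set of *exceptional* children, of total probability at most $\eta$.

Writing $\nu'=\nu_{I_1}\otimes\dots\otimes\nu_{I_d}$ for the cell of $\mu'$, we require
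$$|\mu(H)-\mathbb E\nu'(H)|\le\eta\quad\text{for every threshold set }H.$$
A *$(J,\eta,\beta)$-tree* is obtained by iterating $\eta$-zooms to depth $J$ along nonexceptional children, in such a way that every nonexceptional descendant $\mu'$ satisfies $\mu\ge\beta\mu'$.

**Lemma 2 (Existence of trees).** *For $J\ge1$ and $\eta\le1/2$, there is a $(J,\eta,\beta)$-tree with $\beta=\eta^{C^J}$ in case (M3), and with $\beta=\eta^{CJ}$ in case (M4).*

**Lemma 3 (Freezing the gate).** *Let $R$ exceed an absolute constant, let $M\ge(\log R)^{40}$ be an integer, and put*
$$\eta=e^{-M^7},\qquad J=3\lceil 8\log R/\log M\rceil+1.$$
*Suppose a probability measure $\mu$ has a $(J,\eta,\beta)$-tree. For any scores $\ell_1,\dots,\ell_R$, there are an index $k$ and a box $B$ with $\mu(B)\ge\beta\eta$ such that $\ell_k=\max_l\ell_l$ on $B$.*

*Proof sketch.* We maintain a box $B$, a champion $k$, and the potential $\sum_l\mu(\ell_l>\ell_k\mid B)^{1/d}$. We cover the sets where the champion loses by boxes, sample challengers from this cover, and play them against the champion. The exponent $1/d$ lets Hölder's inequality control the overlaps in the cover. Each round uses three zooms and divides the potential by a power of $M$. ∎

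**Lemma 4 (A frozen gate forces an error).** *In case (M3) or (M4), let $p\in C^1(X)$ vanish on the support of $\mu$ and have a nowhere vanishing derivative in the last coordinate. Let $P/Q$ be a ratio of size $R$. If one logit of $Q$ is maximal throughout a box of $\mu$-measure $\rho$, then*
$$\|\max(p,0)-P/Q\|_{L^1(X)}\ge c\rho^5/R^{10}.$$

*Proof sketch.* On the box, $Q$ is within a factor $R$ of a single product. The hinge produces a triangular matrix of order $2R$ there, whereas $P$ has rank at most $R$. ∎

### 3.3 A dichotomy for hinges

Let $n\ge2$, and let $p$ be real analytic near $x^0\in\mathbb R^n$, with $p(x^0)=0$ and $\partial_ip(x^0)\ne0$ for every $i$. We call the kink $\{p=0\}$ *additive* if, near $x^0$, it equals $\{\sum_i a_i(x_i)=0\}$ for analytic functions $a_i$ with nonzero derivatives.

**Theorem 2 (Dichotomy).** *For such a $p$, let $f=\max(p,0)$ on a sufficiently small cube centered at $x^0$.*

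*(a) If the kink is additive, then $K_\infty(f,\epsilon)=O(\log^{n-1}(1/\epsilon))$. If $p$ is also a polynomial, then $K_\infty(f,\epsilon)=O(1)$.*

*(b) Otherwise, $K_1(f,\epsilon)\ge\exp\big(c(\log\log 1/\epsilon)^2\big)$.*

*Proof sketch.* For (a), use a large multiple of $\sum_i a_i$ as a logit. For (b), a non-additive kink has three-dimensional slices of type (M3). Apply Lemmas 2–4 to them with $\log M\approx\sqrt{\log R}$. ∎

For $n=2$ every such kink is additive, since it has the form $x_2-\phi(x_1)=0$. This explains why the obstruction first appears at order three.

The measure (M4) is self-similar, which makes zooming cheaper and gives a stronger bound.

**Theorem 3 (Four features).** *For $f=\max(x_3+x_4-x_1x_2,0)$ on $[-1,1]^4$ and an absolute constant $c>0$,*
$$K_1(f,\epsilon)\ge\exp\big((\log 1/\epsilon)^c\big).$$

## 4 EXAMPLES

| Target | Domain | Experts per feature |
|---|---|---|
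| $\max(x_2-x_1,0)$ | $[0,1]^2$ | $O(1)$ |
| $\sqrt{\lvert x_2-x_1\rvert}$ | $[0,1]^2$ | $O(\log^2(1/\epsilon))$ |
| $\max(x_3-x_1x_2,0)$ | $[1/2,1]^3$ | $O(1)$ |
| $\max(x_3-x_1^2-x_1x_2,0)$ | $[0,1]^3$ | at least $(\log1/\epsilon)^{c\log\log1/\epsilon}$ |
| $\max(x_3+x_4-x_1x_2,0)$ | $[-1,1]^4$ | at least $\exp((\log1/\epsilon)^c)$ |

The first and third rows use the construction of Theorem 2(a), with the GAMs $x_2-x_1$ and $\log x_3-\log x_1-\log x_2$. The first target needs $\Omega(\epsilon^{-1/4})$ separable terms (Appendix A.5), so the earlier guarantee is polynomial there.

In the fourth row the kink is the graph of $\phi=x^2+xy$, with $\kappa(\phi)=-2/(2x+y)^2$. An additive kink has $\phi_x/\phi_y=a_1'(x)/a_2'(y)$ and hence $\kappa=0$. So Theorem 2(b) applies at $(1/2,1/2,1/2)$.

The last two targets are easy for related models. A bounded number of experts suffices if $p$ itself may be added to a logit. ReLU networks need only $O(\log1/\epsilon)$ units, by the multiplication network of Yarotsky (2017).

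## 5 RELATED WORK

### 5.1 Additive Models and Mixtures of Experts

NAEs extend neural additive models (Agarwal et al., 2021) and offer an alternative to GA²Ms (Lou et al., 2013). The closest result to ours is the containment theorem of Xiong et al. (2026), which gives no lower bound. Boix-Adserà and Rigollet (2025) prove separations between mixture-of-experts layers with linear routing. Here the logits are arbitrary GAMs, so a single expert can be selected on a set of unbounded geometric complexity.

### 5.2 Approximation of Singular Functions

Newman (1964) approximated $|t|$ by rational functions of degree $O(\log^2(1/\epsilon))$, and Boullé et al. (2023) treat singularities along algebraic curves. Composing Newman's approximant with a polynomial $p$ gives polylogarithmically many monomials for both of our hard examples. Our lower bounds therefore depend on every term of a softmax denominator being positive.

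Theorem 1 uses the classical geometric subdivision toward singularities, in the form familiar from Yomdin (2008). Positive denominators in the Bernstein basis appear in Chok and Vasil (2023).

### 5.3 Smoothing Inequalities and Maxima of Additive Scores

Our one deep external tool is an oscillatory integral estimate of Christ (2020), in a line of work that goes back to Bourgain (1988). Its consequence for product functions in case (M3) is also due to Christ, and the anticoncentration step in Lemma 1 is close to his sublevel set estimates. The differential criteria for additivity are classical (Blaschke and Bol, 1938; Leontief, 1947).

Hard gates with additive logits correspond to min-plus polynomial threshold functions (Hansen and Podolskii, 2015; DiCicco et al., 2024). The lower bounds we know for these functions, and for the related decision lists, use large sign-rank or the absence of large monochromatic rectangles (Impagliazzo and Williams, 2010; Chattopadhyay et al., 2019). Neither method applies here. The sign of a fixed polynomial has constant sign-rank and has monochromatic rectangles of constant density (Alon et al., 2005).

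Such signs can have small discrepancy (Hatami et al., 2020; Ahmed et al., 2023), which is close in spirit to Lemma 1. But short decision lists can also have exponentially small discrepancy (Buhrman et al., 2007), so discrepancy alone does not suffice. Lemma 3 supplies the missing step. Its sampling of challengers is inspired by Clarkson (1995).

## 6 CONCLUSION

Under dense routing, polylogarithmically many experts suffice for all semialgebraic GA²Ms but fail for a piecewise quadratic function of three features. For analytic hinges with nonzero partial derivatives, the local dividing line is exactly whether the kink is additive.

We do not determine the growth rate on the hard side. Grid interpolation gives a polynomial upper bound, and our lower bounds are subpolynomial. Our lower bounds also do not cover sparse expert masks, and our upper bounds count experts rather than encoder parameters.

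## References

- Agarwal, R., et al. (2021). Neural additive models: Interpretable machine learning with neural nets. *NeurIPS*.
- Ahmed, M., Cheung, T., Hatami, H., and Sareen, K. (2023). Communication complexity of half-plane membership. *ECCC*.
- Alon, N., Pach, J., Pinchasi, R., Radoičić, R., and Sharir, M. (2005). Crossing patterns of semi-algebraic sets. *J. Combin. Theory A* 111.
- Blaschke, W., and Bol, G. (1938). *Geometrie der Gewebe*. Springer.
- Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Boix-Adserà, E., and Rigollet, P. (2025). The power of fine-grained experts. arXiv:2505.06839.
- Boullé, N., Herremans, A., and Huybrechs, D. (2023). Multivariate rational approximation of functions with curves of singularities. arXiv:2312.13202.
- Bourgain, J. (1988). A nonlinear version of Roth's theorem for sets of positive density in the real line. *J. Analyse Math.* 50.
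- Buhrman, H., Vereshchagin, N., and de Wolf, R. (2007). On computation and communication with small bias. *CCC*.
- Chattopadhyay, A., Mahajan, M., Mande, N., and Saurabh, N. (2019). Lower bounds for linear decision lists. arXiv:1901.05911.
- Chok, J., and Vasil, G. (2023). Rational function approximation with normalized positive denominators. arXiv:2310.12053.
- Christ, M. (2020). On trilinear oscillatory integral inequalities and related topics. arXiv:2007.12753, version of February 2022.
- Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.
- DiCicco, M., Podolskii, V., and Reichman, D. (2024). Nearest neighbor complexity and Boolean circuits. arXiv:2402.06740.
- Hansen, K., and Podolskii, V. (2015). Polynomial threshold functions and Boolean threshold circuits. *Inform. Comput.* 240.
- Hatami, H., Hosseini, K., and Lovett, S. (2020). Sign rank vs discrepancy. *CCC*.
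- Impagliazzo, R., and Williams, R. (2010). Communication complexity with synchronized clocks. *CCC*.
- Leontief, W. (1947). Introduction to a theory of the internal structure of functional relationships. *Econometrica* 15.
- Lou, Y., Caruana, R., Gehrke, J., and Hooker, G. (2013). Accurate intelligible models with pairwise interactions. *KDD*.
- Newman, D. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11.
- Xiong, G., Sinha, S., and Zhang, A. (2026). Neural Additive Experts: Context-gated experts for controllable model additivity. *AISTATS*. arXiv:2602.10585.
- Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
- Yomdin, Y. (2008). Analytic reparametrization of semi-algebraic sets. *J. Complexity* 24.

## A PROOFS FOR SECTION 3

A *product function* is a function $\prod_iF_i(x_i)$ of the blocks, with Borel factors satisfying $|F_i|\le1$. We use three elementary facts.

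- The intersection of a box and a threshold set is a threshold set. To see this, subtract a large constant from $\alpha_i$ outside $B_i$.
- A product function with factors in $[0,1]$ is an average of indicators of boxes.
- For a bounded real random variable and an integer $q\ge1$, there is a nonempty set of at most $q$ reals whose complementary intervals each have probability at most $1/q$. We call these its *$q$-quantiles*.

### A.1 Proof of Theorem 1

Let $g(x,y)$ be one pairwise term, rescaled to $[0,1]^2$.

**(1) Piecewise polynomial slices.** A continuous semialgebraic function on a square is Hölder continuous, and some nonzero polynomial $W(x,y,z)$ vanishes on its graph (Bochnak et al., 1998, Chapter 2). Take $W$ squarefree. Let $a(x,y)$ be its leading coefficient in $z$. Then $D=a\cdot\mathrm{Disc}_zW$ is a nonzero polynomial. Let $b(x)$ be the leading coefficient of $D$ in $y$.

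Take $h=\epsilon^C$ so that $g$ varies by at most $\epsilon$ over the distances $O(h)$ below. Choose a finite $O(h)$-dense set of nodes $x_\iota\in[0,1]$, each at distance at least $h$ from the complex roots of $b$.

Fix a node, and let $Z$ be the set of the $O(1)$ complex roots of $D(x_\iota,\cdot)$. If $y\in\mathbb C$ satisfies $|y|\le2$ and $\mathrm{dist}(y,Z)\ge h/2$, then $|D(x_\iota,y)|\ge h^C$, and so $|a(x_\iota,y)|\ge h^C$. For such $y$, the roots of $W(x_\iota,y,\cdot)$ are simple and bounded by $h^{-C}$.

The points within $h$ of $\mathrm{Re}\,Z$ form $O(1)$ intervals of length $O(h)$. On these, constants approximate the slice within $\epsilon$. Divide the rest of $[0,1]$ geometrically into $O(\log1/h)$ intervals $I$ with $\mathrm{dist}(I,\mathrm{Re}\,Z)\ge\max(|I|,h)$.

On the disc of radius $|I|$ about the midpoint of $I$, the roots of $W$ are distinct holomorphic functions. By continuity, $g(x_\iota,\cdot)$ agrees with one of them on $I$. Its Taylor polynomial of degree less than $r$ therefore has error at most $h^{-C}2^{1-r}$ on $I$.

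Thus each node has knots $0=t_0<\dots<t_m=1$ and polynomials $q_1,\dots,q_m$ of degree less than $r$, with $q_j$ within $\epsilon$ of the slice on $[t_{j-1},t_j]$. We can use the same $m,r=O(\log1/\epsilon)$ for all nodes.

**(2) One head.** Put $w_j(y)=\exp\big(\Lambda\sum_{1\le i<j}(y-t_i)\big)$. Since $w_{j+1}/w_j=e^{\Lambda(y-t_j)}$, the share $w_j/\sum_iw_i$ tends to zero as $\Lambda\to\infty$, uniformly outside any neighborhood of $[t_{j-1},t_j]$. For one large $\Lambda$ and every node, the functions $P_\iota=\sum_jw_jq_j$ and $Q_\iota=\sum_jw_j$ therefore satisfy
$$|P_\iota-g(x_\iota,\cdot)Q_\iota|\le2\epsilon Q_\iota.$$

Let $\psi_\iota(x)$ be a continuous partition of unity, with $\psi_\iota$ supported within $O(h)$ of $x_\iota$. Then $P=\sum\psi_\iota P_\iota$ and $Q=\sum\psi_\iota Q_\iota$ satisfy $|P/Q-g|\le3\epsilon$.

Let $\beta_1,\dots,\beta_r$ be the Bernstein basis of degree $r-1$ for $[-1,2]$. These polynomials are positive on $[0,1]$ and sum to one. Hence
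$$
Q=\sum_{j,k}a_j(x)e^{\Lambda(j-1)y}\beta_k(y),\qquad
P=\sum_{j,k}p_{jk}(x)e^{\Lambda(j-1)y}\beta_k(y),
$$
with continuous coefficients and $a_j>0$. So $P/Q$ is a head with $mr$ experts. Expert $(j,k)$ has output $p_{jk}(x)/a_j(x)$ and logit $\log a_j(x)+\Lambda(j-1)y+\log\beta_k(y)$.

**(3) Several terms.** Two heads for the same feature, with $K$ and $K'$ experts, sum to a head with $KK'$ experts: for each pair of experts, add their logits and add their outputs. The term $f_i$ can be added to every expert of head $i$. Rescaling $\epsilon$ gives the bound. Finally, the complete graph on $n$ vertices has an orientation with all outdegrees at most $n/2$. ∎

### A.2 Proof of Lemma 1

We use the following special case of Theorem 4.1 and Lemma 3.2 of Christ (2020). *For $\phi$ as in (M3), there are $\gamma>1/2$ and $C$ such that, for all real $\lambda\neq0$ and all $F_j\in L^2$,*
$$
\Big|\int_{[0,1]^2\times[1,2]}e^{i\lambda t\phi(x,y)}F_1(x)F_2(y)F_3(t)\,dx\,dy\,dt\Big|\le C|\lambda|^{-\gamma}\prod_{j}\|F_j\|_2. \tag{1}
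$$

**(1) Product functions.** We first show that every product function $F$ satisfies
$$\Big|\int F\,d\mu-\int F\,d\mu_\delta\Big|\le C\delta^c. \tag{2}$$

Extend the factors by zero. Let $k_h$ be the Gaussian density of width $h\le1$, and let $G=F_d-F_d*k_h$, with convolution in the last coordinate. The marginal of $\mu$ on $X_d$ has bounded density. Hence the form $\int F_1\cdots F_{d-1}G\,d\mu$ is bounded on $L^2$ as a function of $G$. The frequencies $|\xi|\le h^{-1/2}$ of $G$ have $L^2$ norm $O(h)$, so they contribute $O(h)$.

In case (M3), split the remaining frequencies into dyadic bands $\xi=\lambda t$, $t\in[1,2]$. Fourier inversion and (1) bound the contribution of each band by $C|\lambda|\cdot|\lambda|^{-\gamma}\cdot|\lambda|^{-1/2}$. These bounds sum to $Ch^c$.

In case (M4), the remaining contribution is a constant times
$$\int_{|\xi|>h^{-1/2}}\iint\widehat F_1(s,\xi)\widehat G(t,\xi)e^{i\xi st}\,ds\,dt\,d\xi,$$
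where the transforms are in the second variables. By Plancherel's theorem, the inner integral is at most $C|\xi|^{-1/2}\|\widehat F_1(\cdot,\xi)\|_2\|\widehat G(\cdot,\xi)\|_2$. Cauchy–Schwarz bounds the total by $Ch^{1/4}$.

In both cases write the kink as $z=\phi(w)$, and put $m_h(w,z)=k_h(z-\phi(w))$. We have shown that $|\int F\,d\mu-\int_X Fm_h|\le Ch^c$.

The same holds for the average $\bar F$ of $F$ over $\delta$-cubes, which is again a product function and satisfies $\int\bar F\,d\mu=\int F\,d\mu_\delta$. Since $m_h$ is $Ch^{-2}$-Lipschitz, $|\int_X(F-\bar F)m_h|\le C\delta h^{-2}$. Taking $h=\delta^{1/3}$ proves (2).

**(2) Small sets.** Let $\nu$ be the uniform distribution on $X$. If $F\ge0$ is an average of product functions and $\int F\,d\nu\le\theta$, then
$$\int F\,d(\mu+\mu_\delta)\le C(\theta^c+\delta^c). \tag{3}$$
Indeed, $\mu_{\delta'}\le C\delta'^{-4}\nu$. Apply (2) at a scale $\delta'\approx\theta^{1/5}$ to bound $\int F\,d\mu$, and then apply it at scale $\delta$.

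**(3) Approximating a threshold set by boxes.** Let $H=\{\sigma>0\}$ with $\sigma=\sum_i\alpha_i$, and fix integers $q\ge m\ge1$. Let $\alpha_i^*(x_i)$ be a nearest point to $\alpha_i(x_i)$ among the $q$-quantiles of $\alpha_i$ under $\nu$. Put $r_i=|\alpha_i-\alpha_i^*|$.

Let $T$ consist of $0$ and the $m$-quantiles of all the $r_i$. Divide $[0,\infty)$ into ordered classes, namely the points of $T$ and the complementary open intervals. Let $j=j(x)$ be the first index whose $r_j$ lies in the highest class, and define
$$H^*=\Big\{\alpha_j+\sum_{i\ne j}\alpha_i^*>0\Big\}.$$
Fixing the classes of all $r_i$ and the values $\alpha_i^*$ for $i\ne j$ expresses $H^*$ as a disjoint union of at most $C(mq)^d$ boxes. By (2), $|\mu(H^*)-\mu_\delta(H^*)|\le C(mq)^d\delta^c$.

**(4) The error set.** First consider the event that two given radii $r_i,r_{i'}$ lie in the same open class. Its $\nu$-measure is at most $1/m$. Its indicator is an average of product functions: give each open class an independent random sign, give the point classes the value zero, and multiply the values assigned to $r_i$ and $r_{i'}$. So (3) applies.

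Outside these events, let $t$ be the largest point of $T$ with $t\le r_j$. Then $r_i\le t$ for all $i\ne j$. A point of $H\triangle H^*$ must therefore have $t>0$, $r_j\ge t$ and $|\sigma|\le2t$. At such a point the function
$$F_{j,t}=\mathbf 1[r_j\ge t]\,e^{-(\sigma/t)^2}$$
is at least $e^{-4}$. This function is an average of product functions, because a Gaussian is an average of characters.

Moreover, $\int F_{j,t}\,d\nu\le C/q$. To see this, fix the other blocks and divide the range of $\alpha_j$ into intervals of length $t$. Within one interval, the values with $r_j\ge t$ lie in a single complementary interval of the quantiles, so they have probability at most $1/q$. The Gaussian weights of the intervals have bounded sum.

There are $O(m)$ pairs $(j,t)$. Combining the estimates gives
$$|\mu(H)-\mu_\delta(H)|\le C\big(m^{-c}+mq^{-c}+(mq)^d\delta^c\big).$$
Take $q=\lceil m^{1+1/c}\rceil$, and take $m$ to be a sufficiently small power of $1/\delta$. ∎

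### A.3 Proof of Lemma 2

**Case (M3).** The nodes are the measures $\mu(\cdot\mid\square)$ for dyadic cubes $\square$. Let $b=\mu(\square)$. The side of $\square$ is at least $b$, because the first marginal of $\mu$ is uniform.

Let $\delta$ be the largest dyadic number at most $(\eta b)^{C_1}$, with $C_1\ge1$ so large that the error in Lemma 1 is at most $\eta b$. Use the partitions into $\delta$-intervals with their uniform measures. The children are $\mu$ conditioned on the $\delta$-cubes inside $\square$. Lemma 1, applied to $H\cap\square$, gives the required accuracy.

Declare a child exceptional if its cube has $\mu$-mass below $\eta b\delta^3$. Such children have total probability at most $\eta$. All other cubes have mass at least $(\eta b)^C$. Induction on the depth gives $\beta=\eta^{C^J}$.

**Case (M4).** Choose a dyadic $\delta\ge\eta^C$ for which the error in Lemma 1 is at most $\eta$. Partition each block into $\delta$-squares with their uniform measures, and put $h=c\eta\delta$.

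For $s_0,t_0\in h\mathbb Z$ and $v_0\in h^2\mathbb Z$, consider the blockwise affine map
$$
\begin{aligned}
(s,v)&\mapsto(s_0+hs,\ v_0+ht_0s+h^2v),\\
(t,u)&\mapsto(t_0+ht,\ s_0t_0-v_0+hs_0t+h^2u).
\end{aligned}
$$
It preserves the equation $u+v=st$. The images of $[0,1)^3$ in the coordinates $(s,t,v)$ tile $\mathbb R^3$, and each tile has volume $h^4$.

Call a tile regular if its map sends $X$ into a single $\delta$-cube of $X$. For tiles meeting $[0,1]^3$, the image of $X$ has diameter $O(h)$. Each coordinate of $\mu$ has bounded density, so the irregular tiles carry mass $O(h/\delta)\le\eta$.

The nonexceptional children are $\mu$ conditioned on the regular tiles. The remaining mass, split by cells, gives the exceptional children. Then $\mathbb E\nu'=\mu_\delta$, so this is an $\eta$-zoom.

Each nonexceptional child is the image of $\mu$ under an invertible blockwise map. It inherits the zoom, with the rest of each $X_i$ as one extra part. Iterating gives $\beta=h^{4J}\ge\eta^{CJ}$. ∎

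### A.4 Proof of Lemma 3

Constants in this proof are absolute. We descend the tree while maintaining a node, again called $\mu$, a box $B$, and a champion $k$. Write
$$\rho=\mu(B),\qquad\pi=\mu(\cdot\mid B),\qquad H_l=\{\ell_l>\ell_k\},\qquad\Phi=\sum_l\pi(H_l)^{1/d}.$$
Initially $B=X$ and $k$ is arbitrary. We always have $\Phi\le R$. Step (4) verifies that $\rho\ge e^{-M^6}$ throughout, so that $\eta':=2\eta/\rho\le e^{-M^6}$.

Each of Steps (1)–(3) uses one zoom. In each step, $\mu$, $B$, $\rho$ and $\pi$ denote their current values.

**(0) Conditioning a zoom.** Weight the children by their mass in $B$, writing $\tilde{\mathbb E}Z=\rho^{-1}\mathbb E[\mu'(B)Z]$. Put $\pi'=\mu'(\cdot\mid B)$, so that $\tilde{\mathbb E}\pi'=\pi$.

For a part $I$ meeting $B_i$, let $\lambda_I=\nu_I(\cdot\mid B_i)$. If this is undefined, use any probability measure on $I\cap B_i$. Let $\lambda'=\bigotimes_i\lambda_{I_i}$ for the cell of the child. We claim that
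$$\Big|\tilde{\mathbb E}\int F\,d\pi'-\tilde{\mathbb E}\int F\,d\lambda'\Big|\le\eta' \tag{4}$$
whenever $F$ is an average of indicators of threshold sets.

It suffices to take $F=\mathbf 1_H$. For $x\in B$, let $h_H(x)$ be the value of $\lambda'(H)$ for the cell containing $x$. Then $h_H$ is itself an average of indicators of threshold sets. Indeed, sample one point independently from each $\lambda_I$, and replace each $x_i$ by the sample from its part. Two applications of the zoom inequality now give
$$
\rho\,\tilde{\mathbb E}\lambda'(H)=\int_Bh_H\,d\mu=\mathbb E[\nu'(B)\lambda'(H)]\pm\eta=\mathbb E\nu'(B\cap H)\pm\eta=\mu(B\cap H)\pm2\eta.
$$
This proves (4).

Call a child *admissible* if it is nonexceptional and $\mu'(B)\ge\rho/8$. Under $\tilde{\mathbb E}$, inadmissible children have probability at most $\eta/\rho+1/8\le1/4$.

**(1) Covering the champion's losses.** Write $\ell_l-\ell_k=\sum_i\alpha_{li}$. For $x_i\in I\cap B_i$, define the local rank
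$$u_{li}(x_i)=\lambda_I\{\alpha_{li}\ge\alpha_{li}(x_i)\}.$$
Then $\lambda_I(u_{li}\le t)\le t$ for all $t\ge0$. Put $h_l=\lambda'(H_l)$. If $x\in B\cap H_l$ lies in the child's cell, then increasing each $\alpha_{li}$ keeps the point in $H_l$. Hence $\prod_iu_{li}(x_i)\le h_l$.

Let $\tau$ be the largest power of two at most $R^{-2d}$. Put $T=\{1,1/2,\dots,\tau\}$, $L=|T|=O(\log R)$, and $\theta_l=2h_l^{1/d}+R^{-2}$.

For each $l$ and each $(t_1,\dots,t_d)\in T^d$ with $(\prod_jt_j)^{1/d}\le\theta_l$, take the box $\prod_i\{u_{li}\le t_i\}$. Give it the label $l$ and the weights $w_i=(\prod_jt_j)^{1/d}/t_i$, whose product is one. The boxes labeled $l$ cover $B\cap H_l$ within the cell, as one sees by rounding each $u_{li}$ up to $T$.

Enumerate all these boxes as $A_s=\prod_iA_{si}$, with weights $w_{si}$. The *load* at $x_i$ is $\sum_sw_{si}\mathbf 1[x_i\in A_{si}]$. It is at most
$$D_i(x_i)=L^{d-1}\sum_l\theta_l\sum_{t\in T}t^{-1}\mathbf 1[u_{li}(x_i)\le t].$$

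Apply (4) to $\mathbf 1[u_{li}\le t]$, to its product with $h_{H_l}$, and to $\mathbf 1_{H_l}$. Since $\eta'\le\tau^2$, we get for $t\in T$
$$
\tilde{\mathbb E}\,\pi'(u_{li}\le t)\le2t,\qquad
\tilde{\mathbb E}\big[h_l\,\pi'(u_{li}\le t)\big]\le t\big(\pi(H_l)+2\tau\big).
$$
Hölder's inequality gives $\tilde{\mathbb E}[\theta_l\,\pi'(u_{li}\le t)]\le Ct(\pi(H_l)^{1/d}+R^{-2})$. Therefore
$$\tilde{\mathbb E}\int\sum_iD_i\,d\pi'\le\Psi/4,\qquad\text{where }\Psi:=CL^d(\Phi+1/R).$$

By Markov's inequality, some admissible child has $\int\sum_iD_i\,d\pi'\le\Psi/2$. Move to this child, intersect $B$ with its cell, and delete from each side the points with $D_i>\Psi$. At least half of the $\pi'$-mass survives. Intersect the cover with the new box. All loads are now at most $\Psi$.

If $\Psi<1$, we stop. A point of $A_s$ would give $1=\prod_iw_{si}\le\Psi^d$. So the cover is empty, and $\ell_k$ is maximal on $B$.

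**(2) Choosing challengers.** Suppose $\Psi\ge1$. Add $B$ itself to the cover, with label $k$ and weights one. All loads are then at most $2\Psi$. For large $R$, both $\Psi$ and the number $N$ of boxes are at most $R^2$.

Take the next zoom. For an ordered tuple $S\in[N]^m$, let $A_S=\bigcap_{s\in S}A_s$, with sides $A_{Si}$. Let $w_{Si}$ be the product of the weights $w_{si}$ over the entries of $S$. By Hölder's inequality and the load bound,
$$
\sum_S\lambda'(A_S)^{1/d}=\sum_S\prod_i\big(w_{Si}\lambda_{I_i}(A_{Si})\big)^{1/d}\le\prod_i\Big(\sum_Sw_{Si}\lambda_{I_i}(A_{Si})\Big)^{1/d}\le(2\Psi)^m. \tag{5}
$$
The last step holds because each inner sum is the integral of the $m$-th power of a load.

Next we transfer this bound to $\pi'$. For a box $A\subseteq B$, put $\xi=\eta'^{1/d}$ and $\theta=\prod_i\max(\lambda_{I_i}(A_i),\xi)^{1/d}$. Then
$$\pi'(A)^{1/d}\le\theta+\pi'(A)\theta^{1-d},\qquad \lambda'(A)^{1/d}\le\theta\le\lambda'(A)^{1/d}+\xi^{1/d}.$$
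View $\theta$ as a function of $x$ through its cell. Then $(\xi/\theta)^{d-1}\mathbf 1_A$ is a product function with factors in $[0,1]$. So (4) gives $\tilde{\mathbb E}[\pi'(A)\theta^{1-d}]\le\tilde{\mathbb E}\theta+\xi$, and hence
$$\tilde{\mathbb E}\,\pi'(A)^{1/d}\le2\,\tilde{\mathbb E}\,\lambda'(A)^{1/d}+3\eta'^{1/d^2}. \tag{6}$$

Define $Y_m=\sum_{S\in[N]^m}\pi'(A_S)^{1/d}$. Since $3N^{M^2}\eta'^{1/d^2}\le1$, equations (5) and (6) give $\tilde{\mathbb E}Y_{M^2}\le3(2\Psi)^{M^2}$. Move to an admissible child with $Y_{M^2}\le6(2\Psi)^{M^2}$.

Every $Y_m$ is at least one, because $B$ belongs to the cover. Also $2^{M^2-M}\ge6(2\Psi)^M$. Thus some $m$ with $M\le m<M^2$ satisfies
$$Y_{m+1}\le4\Psi Y_m,$$
since otherwise $Y_{M^2}>(4\Psi)^{M^2-M}\ge6(2\Psi)^{M^2}$.

Let $G_{S,s}$ be the subset of $A_S\cap A_s$ on which the score labeling $s$ strictly exceeds every score labeling an entry of $S$. In an $(m+1)$-tuple, at most one position is the strict winner at any point. Concavity, followed by symmetry among the positions, gives
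$$\sum_{S\in[N]^m}\sum_s\pi'(G_{S,s})^{1/d}\le(m+1)^{-1/d}Y_{m+1}\le4\Psi M^{-1/d}Y_m.$$

Tuples with $\pi'(A_S)^{1/d}<1/(2N^m)$ contribute less than half of $Y_m$. So some $S$ satisfies
$$\pi'(A_S)\ge(2N^m)^{-d},\qquad\sum_s\pi'(G_{S,s}\mid A_S)^{1/d}\le8\Psi M^{-1/d}. \tag{7}$$
Replace $B$ by $A_S$.

**(3) Selecting the new champion.** The *finalists* are $k$ and the labels of $S$. There are at most $M^2$ of them. Take the next zoom and put $q=M^5$.

For an ordered pair of finalists, write the difference of their scores as $\sum_i\alpha_i$. Split each $I\cap B_i$ into at most $2q+1$ classes, using the $q$-quantiles of $\alpha_i$ under $\lambda_I$ and their complementary intervals. Let $\alpha_i^-$ and $\alpha_i^+$ be the infimum and supremum of $\alpha_i$ on the class. Call a point *undecided* if $\sum_i\alpha_i^-\le0<\sum_i\alpha_i^+$.

For any real $v$, we have $\lambda_I(\alpha_i^-\le v<\alpha_i^+)\le1/q$. Changing one block at a time shows that undecided points have $\lambda'$-measure at most $d/q$. They form the difference of two nested threshold sets, so by (4) their $\pi$-measure is at most $d/q+2\eta'$. Over all pairs, the total is at most $1/8$.

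The common refinement of the classes divides the part of $B$ in each cell into at most $W=(2q+1)^{dM^4}$ boxes. Draw a child according to $\tilde{\mathbb E}$, and then draw one of these boxes $A$ according to $\pi'$. There are four bad events:

- The child is inadmissible. This has probability at most $1/4$.
- The box is undecided for some pair. This has probability at most $1/8$.
- We have $\pi'(A)<1/(8W)$. This has probability at most $1/8$.
- We have $\sum_s\pi'(G_{S,s}\mid A)^{1/d}>32\Psi M^{-1/d}$. By (7), Jensen's inequality and Markov's inequality, this has probability at most $1/4$.

Move to a child and a box $A$ that avoid all four. The order of the finalists is constant on $A$. Let $k'$ be a maximal finalist, and make it the champion.

If $\ell_l>\ell_{k'}$ at $x\in A$, then $x\in H_l$. So $x$ lies in a box $A_s$ labeled $l$, and hence in $G_{S,s}$. By subadditivity of $v\mapsto v^{1/d}$, the new potential satisfies
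$$\Phi_{\rm new}\le32\Psi M^{-1/d}\le M^{-1/4}(\Phi+1/R).$$
The last step uses $d\le3$ and $M\ge(\log R)^{40}$.

**(4) Termination.** After $\lceil8\log R/\log M\rceil$ rounds, $\Phi\le2/R$. The next application of Step (1) then has $\Psi<1$ and stops. At most $J$ zooms are used.

Each round multiplies $\rho$ by at least
$$\frac1{16}\cdot\frac{(2N^{M^2})^{-d}}8\cdot\frac1{64W}\ge e^{-M^5}.$$
There are at most $M$ rounds, including the final partial one, so $\rho\ge e^{-M^6}$ throughout. The final box has measure at least $\beta\rho\ge\beta\eta$ under the root measure. ∎

### A.5 Proof of Lemma 4

**(1) A matrix inequality.** Let $N$ be even, and let $T$ be an $N\times N$ triangular matrix with $|T_{aa}|\ge\theta$ and $|T_{ab}|\le A$. If $T-E$ has rank at most $N/2$, then
$$\max_{a,b}|E_{ab}|\ge\theta^2/(AN^2). \tag{8}$$
Indeed, all singular values of $T$ are at most $NA$, and half of them are at most $N\max|E_{ab}|$. Their product is at least $\theta^N$.

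For example, $\max(x_2-x_1,0)$ on the grid $x_2=a/N$, $x_1=(b-1)/N$ has $\theta=1/N$ and $A=1$. This gives the bound $\Omega(\epsilon^{-1/4})$ on separable terms quoted in Section 4.

**(2) A random grid in the box.** Write the kink as $z=\phi(x,y)$. In case (M4), take $x=(s,t)$ and $y=v$. In both cases $|\phi_y|\ge c$, and $y$ and $z$ belong to different blocks.

Let $B$ be the given box, and put $Y_x=\{y:(x,y,\phi(x,y))\in B\}$. The set of $x$ with $|Y_x|\ge\rho/2$ has measure at least $\rho/2$. Choose $x$ uniformly from it.

Put $N=2R$, and divide $Y_x$ into $4N$ consecutive pieces of equal measure. For $a,b\in[N]$, independently choose $y_a$ uniformly from piece $4a$ and $y_b'$ uniformly from piece $4b-2$. Let $z_b=\phi(x,y_b')$. Each point $(x,y_a,z_b)$ lies in $B$, and its law has density at most $CR^2/\rho^3$.

**(3) The error.** Let $f=\max(p,0)$. After reversing the $y$-axis at the outset if necessary, $p(x,y_a,z_b)$ has the sign of $y_a-y_b'$. Its magnitude is at least $c|y_a-y_b'|$. Thus $f(x,y_a,z_b)$ is zero for $a<b$ and at least $c\rho/R$ for $a=b$.

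Let $\ell_k$ be the maximal logit on $B$, so that $1\le Qe^{-\ell_k}\le R$ there. On the grid, $fQe^{-\ell_k}$ is a triangular matrix with diagonal at least $c\rho/R$ and entries at most $CR$. The matrix of $Pe^{-\ell_k}$ has rank at most $R$. By (8),
$$\sum_{a,b}|f-P/Q|(x,y_a,z_b)\ge c\rho^2/R^6.$$
The expectation of the left side is at most $CR^4\rho^{-3}\|f-P/Q\|_{L^1(X)}$, and the lemma follows. ∎

### A.6 Proof of Theorem 2

**Part (a).** On a small cube, $a=\sum_ia_i$ has the same sign as $p$, after negation if necessary. A Taylor polynomial $q$ of degree less than $r=O(\log1/\epsilon)$ is within $\epsilon/2$ of $p$. If $p$ is a polynomial, take $q=p$.

Expand $q=\sum_kg_k(x_1)\beta_k(x_2,\dots,x_n)$ in the tensor Bernstein basis of a slightly larger cube. The $r^{n-1}$ functions $\beta_k$ are products of positive univariate functions, and they sum to one.

Use experts $g_k$ with logits $\Lambda a+\log\beta_k$, and one further expert with output and logit zero. This head equals $q\,e^{\Lambda a}/(1+e^{\Lambda a})$. As $\Lambda\to\infty$, the function $p\,e^{\Lambda a}/(1+e^{\Lambda a})$ converges uniformly to $\max(p,0)$. This proves (a).

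**Part (b), step 1: case (M3).** Apply Lemmas 2 and 3 with $M=\lceil e^{\sqrt{\log R}}\rceil$. Then $J=O(\sqrt{\log R})$, and the frozen box has measure at least $\exp(-e^{C\sqrt{\log R}})$. By Lemma 4, every ratio of large size $R$ satisfies
$$\|\max(p,0)-P/Q\|_1\ge\exp\big(-e^{C\sqrt{\log R}}\big). \tag{9}$$

**Step 2: a criterion for additivity.** In case (b) we have $n\ge3$. Write the kink as $x_n=\phi(x_1,\dots,x_{n-1})$. All partial derivatives $\phi_i$ are nonzero. Put $L_i=\log|\phi_i|$, and suppose that near $x^0$, for all distinct indices,
$$\partial_i\partial_j(L_i-L_j)=0,\qquad\partial_i(L_j-L_k)=0. \tag{10}$$
The second identity shows that $\partial_i(L_i-L_j)$ does not depend on the choice of $j\ne i$. The first then shows that it is a function of $x_i$ alone. Call it $b_i'(x_i)$, normalized by $b_i(x_i^0)=L_i(x^0)$.

Each function $L_i-L_j-b_i+b_j$ has zero gradient and vanishes at $x^0$, so it is zero. Hence $\nabla\phi$ is parallel to $\nabla\sum_{i<n}a_i$, where $a_i'=\mathrm{sign}(\phi_i)e^{b_i}$. Locally, therefore, $\phi=h(\sum_{i<n}a_i)$ for an analytic $h$ with $h'\ne0$. Taking $a_n=-h^{-1}$ makes the kink additive.

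So in case (b) an identity in (10) fails. By analyticity, it fails at a point $x^1$ of the kink in the interior of the cube.

**Step 3: curved slices.** If the first identity fails, fix all coordinates other than $x_i,x_j,x_n$ at values $\tau$. On the slice through $x^1$, the kink has nonzero curvature at $x^1$.

Otherwise the first identity holds everywhere, and $\partial_i(\phi_k/\phi_j)(x^1)\ne0$ for some distinct $i,j,k$. Set $x_k=\tau_k+(x_j-x_j^1)^2$, and fix the other coordinates apart from $x_i,x_j,x_n$. Let $x_n=\psi(x_i,x_j)$ be the resulting graph. Along $x_j=x_j^1$,
$$\partial_j\log|\psi_i/\psi_j|=\partial_j(L_i-L_j)-2\phi_k/\phi_j.$$
So the curvature at $x^1$ equals $-2\partial_i(\phi_k/\phi_j)\ne0$.

In both cases we obtain slices with nonzero curvature, indexed by $\tau$ in an open subset of $\mathbb R^{n-3}$ (a single slice if $n=3$). The change of variables preserves volume. A ratio of size $R$ restricts to a ratio of size $R$ on every slice.

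The mixed derivative of a graph function cannot vanish on an open set where its curvature is nonzero. Each slice therefore contains a small coordinate box that rescales to (M3). Thus (9) holds on each slice, with a constant $C_\tau$ independent of the ratio.

**Step 4: conclusion.** For some integer $C$, the set $\{\tau:C_\tau\le C\}$ has positive outer measure. The error on a slice is a measurable function of $\tau$. Fubini's theorem therefore gives (9) on the whole cube, with a larger constant.

Take $R=nK^n$, padded to an absolute constant if necessary. Error at most $\epsilon$ forces $\log\log(1/\epsilon)\le C\sqrt{\log R}$, which proves (b). ∎

### A.7 Proof of Theorem 3

Use (M4) with $(s,t,v,u)=(x_1,x_2,x_3,x_4)$ and $p=u+v-st$. Its domain lies in $[-1,1]^4$, and every GAM is a score for its two blocks.

Apply Lemmas 2 and 3 with $M=\lceil(\log R)^{40}\rceil$. The frozen box has measure at least $\exp(-CJM^7)\ge\exp(-(\log R)^C)$. By Lemma 4, every ratio of large size $R$ has mean absolute error at least $\exp(-(\log R)^C)$. Substituting $R=4K^4$, padded if necessary, proves the theorem. ∎
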